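# ONLINE CHECKPOINTING WITH AN UNKNOWN ADJOINT GRID: A SHARP THRESHOLD AT $2c-1$ CHECKPOINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adjoint solver with its own step size control decides only during the reverse sweep which forward states it needs. We study checkpointing when these states are requested one at a time in decreasing order and runtime is measured by the cost of the evaluated forward steps. The number $l$ of steps and their costs are also unknown in advance. The benchmark is the optimal schedule that has $c\ge2$ checkpoints and knows everything beforehand. We prove that an online algorithm can stay within a factor of this benchmark that is independent of $l$ if and only if it has at least $2c-1$ checkpoints. For fixed $c$ and equal memory, the best factor is $(\log l)^{1-2^{1-c}+o(1)}$. Up to the exponent, each additional checkpoint below the threshold adds one iteration of the logarithm. With $O(c\log c)$ checkpoints, the benchmark is attained up to four forward sweeps. Our algorithms are deterministic and allow arbitrary step costs. The lower bounds hold even for randomized algorithms, unit costs, and known $l$.

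**Key words.** online checkpointing, adaptive adjoint integration, competitive analysis

**AMS subject classifications.** 65Y20, 68W27, 68W40

## 1. Introduction.

The adjoint of a nonlinear evolution runs backward in time and depends on the forward solution. When that solution is too large to be stored, a few states are kept as checkpoints and the others are recomputed. Adaptivity makes the placement of the checkpoints an online problem. If both integrations are adaptive, the computation has the form

> **for** $i=0,1,\dots$: evaluate $x_{i+1}=F_i(x_i)$, until the final state $x_l$ is reached
>
> set $i_1=l$
>
> **for** $j=1,2,\dots$: provide $x_{i_j}$, advance the adjoint, and choose $i_{j+1}<i_j$ or stop.

The classical theory assumes that the adjoint uses the forward grid, so that $i_{j+1}=i_j-1$. For known $l$ and equal step costs, the binomial schedules of Griewank and Walther are then optimal [4, 5]. They are governed by the numbers $\beta(c,r)=\binom{c+r}{c}$. Known nonuniform costs are treated in [12]. For unknown $l$, Stumm and Walther [11], extending [6], obtain optimal schedules for $l\le\beta(c,2)$ and almost optimal ones for $l\le\beta(c,3)$. Wang, Moin, and Iaccarino [13] minimize the repetition number for every $l$, and [7] gives a heuristic.

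We remove the standing assumption of [11] that the two grids coincide. Solvers such as CVODES [9] choose the backward steps independently, and the adjoint may need high resolution in places that the forward solution does not reveal. This uncertainty is more serious than an unknown $l$. One extra forward sweep reveals $l$, but no forward sweep reveals the indices $i_j$. Reproducing all states is no remedy either. For fixed $c$ this takes on the order of $l^{1+1/c}$ steps, whereas the requested states may be obtainable in $O(l)$ steps.

The closest model is due to Bern, Greene, Raghunathan, and Sudan [2]. They allow requests in arbitrary order and obtain competitive ratios that grow like powers of the length of the computation. Matias and Porat [8] bound the time per backward step in a list, and [1, 3] study how evenly checkpoints can be spread online. We know of no earlier competitive analysis for an unknown decreasing request sequence. The idea of giving the online algorithm more memory than the benchmark goes back to Sleator and Tarjan [10].

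Let $\rho(c,c',l)$ be the best worst-case ratio between the runtime of an online algorithm with $c'$ checkpoints and the offline optimum with $c$ checkpoints, over all instances with at most $l$ steps. Table 1.1 collects our results. Logarithms are binary, and $\log^{(j)}$ denotes the $j$-fold iterate.

TABLE 1.1. *Bounds on $\rho(c,c',l)$ for $c\ge2$ and large $l$. The first three rows omit factors that depend only on $c$.*

| online checkpoints $c'$ | lower bound | upper bound |
|---|---|---|
| $c'=c=2$ | $(\log l)^{1/2}$ | $(\log l)^{1/2}$ |
| $c'=c$ | $(\log l/\log\log l)^{1-2^{1-c}}$ | $(\log l)^{1-2^{1-c}}$ |
| $c'=c+e$, $1\le e\le c-2$ | $(\log^{(e+1)}l)^{1/2}$ | $(\log^{(e+1)}l)^{c-1}$ |
| $c'\ge2c-1$ | $1$ | $120c^3$ |

Section 2 contains the algorithms and their analysis, including an additive bound for $O(c\log c)$ checkpoints. Section 3 proves the lower bounds. Section 4 lists the remaining questions.

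## 2. Online checkpointing for an unknown adjoint grid.

Let the step $F_i$ have cost $w_i>0$, and let $L=w_0+\dots+w_{l-1}$ be the cost of one sweep. We assign to $x_i$ the *position* $w_i+\dots+w_{l-1}$. Thus $x_l$ lies at $0$ and $x_0$ at $L$. Forward steps move to the left, and the adjoint moves to the right. The requests are state positions
$$0=\tau_1<\tau_2<\dots<\tau_m<L,\qquad m\le l.$$

A schedule has one working state and $c$ checkpoints. One checkpoint holds $x_0$ permanently, so a request for $x_0$ can be ignored. The other checkpoints are called *free*. A request is served when it is the working state. Only evaluations of forward steps are charged. Copying states and scalar bookkeeping cost nothing.

We write $\mathrm{opt}_c$ for the minimal cost when the whole instance is known. An online algorithm learns $l$ and the $w_i$ by integrating forward, and it learns $\tau_{j+1}$ only after serving $\tau_j$.

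All our algorithms begin with a plain sweep of cost $L$. Afterwards they work by *passes*, which run from a stored state to the current request and store checkpoints on the way. We specify checkpoints by real positions $y$ and store the state with the largest position not exceeding $y$. This rounding preserves order and never moves a checkpoint past a request. Hence a pass from $y$ to a request $\tau\le y$ costs at most $y-\tau$.

For the analysis, fix an optimal offline schedule with $c\ge2$ checkpoints. Let $R(\tau)$ be the number of times it evaluates the step covering $\tau$, ignoring the finitely many state positions. Then
$$R\ge1,\qquad \mathrm{opt}_c=\int_0^LR .$$
Let $Y_j$ be the set of positions in its free checkpoints at the moment $\tau_{j-1}$ is served, with $Y_1=\emptyset$. The *load* of an interval $I=[u,v)\subseteq[0,L)$ is the maximum of $|Y_j\cap[\tau_j,v)|$ over the requests $\tau_j\in I$. If $I$ contains no request, its load is $-1$. The load is at most $c-1$ and does not increase when passing to a subinterval.

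PROPOSITION 2.1 (forced recomputations). *Let $I=[u,v)$ have load at most $\kappa\ge0$. If $f$ disjoint subintervals of $I$ with load $\kappa$ lie to the left of $\tau\in I$, then $R(\tau)\ge f$.*

*Proof.* Number the subintervals $J_1,\dots,J_f$ from left to right, and let the request $\tau_{j_a}$ attain the load of $J_a$.

If $\kappa=0$, no state in $[\tau_{j_a},v)$ is available when the work on $\tau_{j_a}$ begins. This work therefore evaluates the step at $\tau$.

If $\kappa\ge1$, all elements of $Y_{j_a}\cap[\tau_{j_a},v)$ lie in $J_a$. At the moment defining $Y_{j_a}$, no state in $[\sup J_a,v)$ is therefore available. At the moment defining $Y_{j_{a+1}}$, a state in $J_{a+1}$ is stored. It was computed in the meantime from a position at least $v$, which requires the step at $\tau$. The same holds between the start and the moment defining $Y_{j_1}$. These $f$ periods are disjoint. ∎

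Our algorithms divide the line into nested half-open intervals, called *blocks*. A block has a *height* $h$ and a *budget* $B$. It grows from left to right until a rule declares it *complete*. For $h\ge1$ it is divided into children of height $h-1$. When a block ends, its unfinished descendants are cut off. A block of height $0$ is complete at the latest at the first state position to the right of a request in it. It therefore contains at most one request.

All rules depend only on earlier requests, so the blocks containing $\tau_j$ are known when $\tau_j$ is revealed.

Except in section 2.4, the top blocks are *phases* of height $c-1$. The first phase starts at $0$, each further phase starts where its predecessor ends, and a phase starting at $u$ has budget $B=(L-u)/2$. For the analysis, the phase containing $\tau_m$ is continued until it is complete.

PROPOSITION 2.2 (total budget). *Suppose that every phase has length at most its budget $B$, and that $\int R\ge B$ over every phase of load at most $c-2$. Then the budgets of the phases sum to at most $2\,\mathrm{opt}_c$.*

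*Proof.* The phases of load at most $c-2$ contribute at most $\int_0^LR$. Every other phase $[u,v)$ satisfies $B\le L-v$. By Proposition 2.1 with $I=[0,L)$, these numbers $L-v$ also sum to at most $\int_0^LR$. ∎

### 2.1. Online checkpointing with $c$ checkpoints.

In the first algorithm, each block of positive height controls one checkpoint. It moves the checkpoint closer when requests accumulate and farther away when the adjoint advances quickly. Set $S=\max(2,\log l)$, $X_h=S^{1-2^{-h}}$, and $K_h=\lceil X_h\rceil$.

**Algorithm I:** A block of height $h$ and budget $B$.

1. The block is complete at the latest when its length reaches $B$.
2. If $h\ge1$, set $b=B/K_h$ and $t=0$, and perform rounds as follows.
   - A round starting at $a$ uses the checkpoint position $a+2b/2^t$. It creates consecutive children with budget $b/2^t$.
   - If its length reaches $b/2^t$, the round ends as a *long* round. Cut off an unfinished child and set $t=\max(t-1,0)$.
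   - If $3\cdot2^t$ children are complete before that, the round ends as a *short* round. Set $t=t+1$.
3. The block is complete after its $K_h$th long round.

At each request, one pass stores those current checkpoint positions that are not yet stored.

THEOREM 2.1 (equal memory). *Algorithm* I *uses $c$ checkpoints and costs at most $5\cdot14^{c-1}S^{1-2^{1-c}}\mathrm{opt}_c$.*

*Proof.* First, we show by induction on $h$ that $\int R\ge B$ over every complete block of load at most $h-1$. This is clear if the length is $B$, which includes the case $h=0$. Otherwise the block has $K_h$ long rounds.

At a boundary between rounds, let $f$ be the number of earlier children of load $h-1$. Put
$$t^*=\lfloor\log\max(1,f)\rfloor,\qquad \Phi=\max(t-t^*,0).$$
The number $t^*$ never decreases, and $R\ge2^{t^*}$ on the rest of the block by Proposition 2.1. Call a round *paid* if $\int R\ge b$ over it.

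A long round never increases $\Phi$. It is paid if $t\le t^*$ at its start, and otherwise it decreases $\Phi$. A short round increases $\Phi$ by at most one, and only if its index $t$ is at least the value of $t^*$ at its end. In that case $f<2^{t+1}$, so more than $2^t$ of its complete children have load at most $h-2$. By induction the round is paid.

Since $\Phi$ starts at $0$ and stays nonnegative, there are at least as many paid short rounds as unpaid long rounds. Hence at least $K_h$ rounds are paid, and $\int R\ge B$.

Second, we count rounds. By induction, a complete block without requests has length equal to its budget. Every child in a short round therefore contains a request, which gives $3\cdot2^t\le l$. Thus $t\le S$ throughout, and a block has at most $2K_h+S$ rounds.

Third, we bound the cost. From any point of a block with budget $B$, the parent's checkpoint lies to the right at a distance between $B$ and $2B$. For a phase, this checkpoint is $x_0$. The block's own checkpoint lies at a distance of at most $2b\le B$, so the checkpoints are ordered.

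At a request, take the highest block whose current round began after the previous request.

- If the block itself is new, or one of its long rounds has ended in the meantime, start the pass at the parent's checkpoint. This costs at most $2B$ and happens at most $K_h$ times per block.
- Otherwise only short rounds have ended. They move the checkpoint to the left, so the pass can start at its old position. This costs at most $2b$.

If there is no such block, the request costs at most twice the budget of its block of height $0$.

The children of one round have total budget at most $3b$. A block and its descendants are therefore charged at most $g_hB$, where $g_0=2$ and
$$g_h=2K_h+(2+S/K_h)(2+3g_{h-1})\le4X_h+4g_{h-1}(2+S/X_h).$$
Since $X_{h-1}\le X_h$ and $SX_{h-1}/X_h=X_h$, induction gives $g_h\le2\cdot14^hX_h$. Proposition 2.2 and $L\le\mathrm{opt}_c$ complete the proof. ∎

### 2.2. A bounded ratio with $2c-1$ checkpoints.

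Algorithm I loses because each of about $\log l$ scales may cause the same cost. A second checkpoint per block makes these costs summable. We first describe the blocks and then the placement of the checkpoints.

Let $H\ge1$ be the height of the top blocks and put $Q=(H+1)^3$. Each block also has an *initial index* $t_0$. Phases have $H=c-1$ and $t_0=0$.

**Algorithm II, partition:** A block with parameters $(h,B,t_0)$.

1. The block consists of stages $t=t_0,t_0+1,\dots$. On stage $t$ its *price* is $p=Q^t$.
2. The block is complete as soon as the integral of $p$ over it reaches $B$.
3. If $h=0$, there is only the stage $t_0$. If $h\ge1$, stage $t$ consists of $(H+1)Q^{t+1}$ consecutive children with parameters $\bigl(h-1,\ B/(HQ^{t+1}),\ t\bigr)$.

PROPOSITION 2.3 (properties of the partition).

1. *A stage $t$ that is followed by another stage contains more than $Q^{t+1}$ requests.*
2. *A complete block of load at most $h-1$ satisfies $\int\max(R,Q^{t_0})\ge B$.*

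*Proof.* By induction on $h$, a complete block without requests ends in its first stage and has length $B/Q^{t_0}$. Each such child in stage $t$ contributes $B/(HQ^{t+1})$ to the price integral of its parent. If another stage follows, there are fewer than $HQ^{t+1}$ such children. This proves the first assertion and also shows that the construction is finite.

The second assertion is clear for $h=0$, since the block then contains no request. Let $h\ge1$ and $\bar R=\max(R,Q^{t_0})$, and suppose that $\int\bar R<B$. We claim that $\bar R\ge Q^t$ from the start of stage $t$ to the end of the block. This holds for $t=t_0$.

Assume it for $t$, and let another stage follow. By induction on the height, every child in stage $t$ of load at most $h-2$ contributes at least $B/(HQ^{t+1})$ to $\int\bar R$. There are thus fewer than $HQ^{t+1}$ of them, so more than $Q^{t+1}$ children have load $h-1$. Proposition 2.1 gives the claim for $t+1$.

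Hence $\int\bar R\ge\int p=B$, a contradiction. ∎

Since $p\ge1$, Proposition 2.2 applies to the phases.

A *placement rule* assigns to each stage of each block of positive height a number $\nu\in\{1,2\}$ of checkpoints and a ratio $\theta\ge2$. It also groups the stages of the block into consecutive *epochs*. Within an epoch, $\nu$ is constant and $\theta$ at least doubles from stage to stage.

Each block has a *reach* $\delta$. The reach $D$ of a top block bounds the distance from its points to a stored state on its right. For a phase we take $D=2B$. A stage uses the target distance $\delta/\theta$, and also $\delta/\theta^2$ if $\nu=2$. Its children have reach $\delta/\theta^\nu$.

At any point, the enclosing blocks thus give distances $D=d_0>d_1>\dots>d_n$. Each quotient $d_{i-1}/d_i$ is the ratio $\theta$ of the block that owns checkpoint $i$.

**Algorithm II, placement:** At a request $\tau$, update the checkpoint positions $y_1,\dots,y_n$.

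1. Let $i$ be the first index whose epoch began after the previous request or for which $y_i<\tau+d_i/2$. If there is none, let $i=n+1$.
2. Set $y_j=\min(y_j,\tau+d_j)$ for $j<i$, and $y_j=\tau+d_j$ for $j\ge i$.
3. If some $y_j$ with $j<i$ has changed, start the pass at the old position of the first such checkpoint. Otherwise start it at checkpoint $i-1$, where checkpoint $0$ is the stored state to the right of the top block.

After the update, $\tau+d_j/2\le y_j\le\tau+d_j$ holds for all $j$. Hence the positions are ordered, and the pass visits all new ones.

PROPOSITION 2.4 (cost of the placement). *The cost of serving a top block is at most the sum of the following charges over it and its descendants: $3\delta+4\int\theta$ for each epoch, and $\delta$ for each block of height $0$.*

*Proof.* There are four kinds of passes.

*Case* 1 (the pass starts at an old $y_j$). Then $d_j$ has decreased since the previous request, and the cost is at most its old value. Each value is charged only once. Over an epoch, the sum is at most $2(\delta/2+\delta/4)\le2\delta$.

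In the remaining cases the cost is at most $d_{i-1}$.

*Case* 2 (the epoch of $i$ is new). Then $d_{i-1}=\delta$, and this happens once per epoch.

*Case* 3 ($i=n+1$). Then $d_n$ is the reach of the block of height $0$ that contains the request.

*Case* 4 ($y_i<\tau+d_i/2$ in an old epoch). Let $\tau'$ be the request at which $y_i$ was last set, so that $y_i=\tau'+d_i(\tau')$. Both $d_{i-1}$ and $d_i$ are nonincreasing on the epoch. Hence $\tau-\tau'>d_i(\tau')/2$ and
$$d_{i-1}(\tau)\le2\int_{\tau'}^{\tau}\frac{d_{i-1}}{d_i}=2\int_{\tau'}^\tau\theta .$$
For each of the at most two checkpoints of the epoch, these intervals do not overlap. ∎

The *standard rule* uses one epoch per block, $\nu=2$, and $\theta=2(H+1)^{2t+2}$ on stage $t$.

THEOREM 2.2 (bounded ratio). *With the standard rule, Algorithm* II *uses $2c-1$ checkpoints and costs at most $120c^3\,\mathrm{opt}_c$.*

*Proof.* There are $2H=2c-2$ free checkpoints. The children of a block with reach $\delta$ have total reach at most
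$$\delta\sum_{t\ge0}\frac{(H+1)^{3t+4}}{4(H+1)^{4t+4}}\le\frac\delta2 .$$
The reaches of a top block and all its descendants therefore sum to at most $2D$.

Give each block the weight $B(H+1)^{-t_0}$. Since $\theta=2(H+1)^{2-t}p$ and $\int p\le B$, the integral of $\theta$ over a block is at most $2(H+1)^2$ times its weight. One stage hands a total budget of at most $(1+1/H)B$ to its children. The total weight of all children is thus at most the weight of the parent times
$$(1+1/H)\sum_{j\ge0}(H+1)^{-j}=(1+1/H)^2 .$$
There are $H$ positive heights, and $(1+1/H)^{2H}<7.5$. By Proposition 2.4, a top block costs at most
$$6D+60H(H+1)^{2-t_0}B. \tag{2.1}$$
For a phase this equals $(12+60(c-1)c^2)B$. Apply Proposition 2.2 and add the first sweep. ∎

*Remark (rejected adjoint steps).* Suppose that after each $\tau_j$, $j\ge2$, the solver also asks, in any order, for at most $\lambda$ trial states in $[\tau_j,\tau_j+\lambda(\tau_j-\tau_{j-1})]$, where $\lambda\ge1$. Serve them without moving checkpoints, and let $\theta^*$ denote the ratio of the current block of height $1$. A trial at distance $g$ costs at most $\max(d_n,2\theta^*(\tau_j)g)$, because $y_i<\tau_j+g$ implies $d_i<2g$. By Proposition 2.3, an existing block advances by at most one stage between two requests, and a new block does not advance. Hence $\theta^*(\tau_j)\le c^2\theta^*$ on $(\tau_{j-1},\tau_j)$. The estimates above then bound the total cost by $O(\lambda^2c^5)\,\mathrm{opt}_c$.

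### 2.3. Online checkpointing with $c+e$ checkpoints.

If only $e$ of the nested blocks can have a second checkpoint, we use these checkpoints where the stage index crosses certain thresholds.

THEOREM 2.3 (intermediate memory). *For fixed $c$ and $1\le e\le c-2$, one has $\rho(c,c+e,l)=O\bigl((\log^{(e+1)}l)^{c-1}\bigr)$ as $l\to\infty$.*

*Proof.* All implied constants depend only on $c$. By Proposition 2.3, every stage index is at most $\log_Q l$. Define
$$T_i=Q^{T_{i-1}/((H+1)(H+2))},\qquad i=1,\dots,e.$$
We can choose $T_0=O(\log^{(e+1)}l)$ such that $2\le T_0<\dots<T_e$ and $T_e>\log_Ql$. Band $0$ consists of the indices $t<T_0$, and band $i\ge1$ of those in $[T_{i-1},T_i)$.

Put $\omega_0=2$ and $\omega_i=T_i^{-(H+1)}$ for $i\ge1$. In band $i$ use $\theta=\omega_iQ^t$. For $i\ge1$ we have $Q^t\ge\omega_i^{-(H+2)}$, so $\theta\ge2$ always holds. An epoch consists of the stages of a block that lie in one band. It has $\nu=2$ if this band is higher than the band of the block's initial index, and $\nu=1$ otherwise.

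A child inherits the current index of its parent. Hence at most $e$ nested blocks have $\nu=2$ at any point, and $c+e$ checkpoints suffice.

Consider $z=\delta/B$, which equals $2$ for a phase. Passing to a child in stage $t$ multiplies $z$ by $HQ^{t+1}/\theta^\nu$. In band $i$ this factor is $HQ/\omega_i$ if $\nu=1$, and at most $HQ\omega_i^H$ if $\nu=2$. A descending chain of blocks that visits band $i\ge1$ has there one factor of the second kind and at most $H-1$ of the first. Their product is $O(\omega_i)$. Thus $z=O(\omega_i)$ for every block whose initial index lies in band $i$, including $i=0$.

In a phase with budget $B$, the blocks with initial index below $T_i$ have total budget $O(T_i^HB)$. Indeed, each block has at most $\lceil T_i\rceil$ stages that create such children, and each stage hands down at most twice the block's budget. The blocks with initial index in band $i$ therefore have total reach $O(\omega_iT_i^HB)$.

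Over an epoch in band $i$, the integral of $\theta=\omega_ip$ is at most $\omega_i$ times the budget of its block. These integrals also sum to $O(\omega_iT_i^HB)$. A block has at most $e+1$ epochs, so by Proposition 2.4 the phase costs
$$O\Bigl(B\sum_{i=0}^e\omega_iT_i^H\Bigr)=O(T_0^HB).$$
Proposition 2.2 gives the assertion. ∎

### 2.4. Almost optimal online checkpointing.

With a logarithmic factor more memory, the loss becomes additive. We need Griewank's binomial bound [4] in the following form. A *gap* is an interval $[\tau_j,\tau_{j+1})$, where $\tau_{m+1}=L$.

PROPOSITION 2.5 (binomial bound). *Fewer than $\beta(c,d)$ gaps contain a step with $R\le d$.*

*Proof.* Choose one such step in each of $n$ gaps and contract all other steps. We obtain a chain with states $0,\dots,n$, numbered forward, whose states are produced in the order $n,\dots,1$. Each step is evaluated at most $d$ times. Besides the state $0$ there are $c$ registers, namely the working state and the free checkpoints. Allow every register to be advanced, and let unused registers hold $0$.

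We show $n+1\le\beta(c,d)$ by induction. This is clear if $c=0$ or $d=0$. Otherwise let $y$ be the maximum, over all moments, of the minimum of the register contents and the pending request.

If $y\ge1$, consider a moment attaining $y$. All steps below $y$ have been evaluated once, and the states $y-1,\dots,1$ must still be produced from $0$. Hence $y\le\beta(c,d-1)$, which also holds for $y=0$. While the pending request exceeds $y$, at most $c-1$ registers hold states above $y$. Hence $n-y+1\le\beta(c-1,d)$. Add the two inequalities. ∎

We combine Algorithm II with conventional multilevel checkpointing. Set
$$s=(c+1)^{45},\qquad d^*=\lceil(c+1)\log(2s)\rceil,\qquad b_d=2+\lceil2c/d\rceil,\qquad N_d=b_1\cdots b_d .$$
The *cells of layer $d$* are the $N_d$ equal half-open parts of $[0,L)$.

**Algorithm III:**

1. When a request first falls into a cell of layer $d<d^*$, make a pass from the right end of the cell to the request. Store the right ends of its subcells on the way.
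2. In a cell of layer $d^*$ and length $\ell$, run consecutive top blocks of Algorithm II with the standard rule and $H=c$, $t_0=15$, $B=s\ell$, $D=\ell$. Cut off the last block at the right end of the cell, and replace checkpoint positions beyond this end by the end itself.

THEOREM 2.4 (almost optimality). *Algorithm* III *uses $O(c\log c)$ checkpoints and costs at most $\mathrm{opt}_c+4L$.*

*Proof.* The number of checkpoints is at most $1+2c+\sum_{d=1}^{d^*}(b_d-1)=O(c\log c)$.

Let $\Lambda_d$ be the total length of the cells of layer $d$ that contain a request. A gap meets at most two such cells. For every integer $r\ge0$, Proposition 2.5 therefore gives
$$\Lambda_d\le|\{R>r\}|+2\beta(c,r)L/N_d. \tag{2.2}$$
We have $N_d\ge2^d\beta(c,d)$ and $\Lambda_0=|\{R>0\}|$. Taking $r=d$ for $d\ge1$ shows that step 1 costs at most
$$\sum_{d<d^*}\Lambda_d\le\min(\mathrm{opt}_c+2L,\ d^*L).$$

In step 2 we have $Q^{t_0}=s$, and every top block has load at most $H-1$. By Proposition 2.3, the complete top blocks of a cell have total budget at most $\int_{\rm cell}R+s\ell$. The unfinished one adds $s\ell$. Since $N_{d^*}\ge(2s)^{c+1}\ge2s\beta(c,s)$, inequality (2.2) with $r=s$ yields $s\Lambda_{d^*}\le2\,\mathrm{opt}_c$. The total budget in the visited cells is thus at most $5\,\mathrm{opt}_c$.

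By (2.1), a top block costs at most $60(c+1)^{-12}B$. Because $d^*\le45(c+1)^2$ and $(c+1)^{10}\ge27000$, step 2 costs at most $\mathrm{opt}_c/(2d^*)$.

If $\mathrm{opt}_c\le2d^*L$, the two steps together cost at most $\mathrm{opt}_c+3L$. Otherwise each costs at most $\mathrm{opt}_c/2$. Add the first sweep. ∎

## 3. Lower bounds.

We normalize $L=1$ and let the online algorithm store arbitrary real positions, which can only help it. A *pattern* is a random finite set $G\subset[0,1)$ that contains $0$ and has finitely many outcomes. Its points are requested from left to right.

A pattern is *$(f,M,\varepsilon)$-hard* if every deterministic online algorithm, with any number of checkpoints and any initial configuration, satisfies
$$\mathbb E[\text{cost}]\ge M\bigl(\mathbb P(F)-\varepsilon\bigr).$$
Here the cost is counted from the serving of the first request to that of the last. The event $F$ is that fewer than $f$ checkpoints lie in $[0,1)$ at every moment when a request is served. The pattern $\{0\}$ is $(0,M,0)$-hard for every $M$.

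For the offline side, let $V_k(G)$ be the minimal cost of serving $G$ with $k$ initially empty checkpoints that may store only points of $G$, when the working state starts at $\max G$. A single point has $V_0=0$. If $G$ is split into consecutive pieces $G_i$, we can store $\max G$ and treat the pieces in turn. This gives
$$V_k(G)\le\sum_i\bigl(\max G-\max G_i+V_{k-1}(G_i)\bigr). \tag{3.1}$$
Moreover, $\mathrm{opt}_c\le1+V_{c-1}(G)$.

### 3.1. Composition of patterns.

We place many small copies of a hard pattern in a row and insert rare jumps between them. The copies tie up checkpoints near the current request. A single further checkpoint is then either far away, which makes every copy expensive, or close, which makes a jump expensive.

Let $S\ge16$ and $W\le1/S$ be powers of two, and let $G'$ be $(f,M',\varepsilon)$-hard. There are two types of composition. In both, $\eta=W^3q^{-2S}/(2S)$.

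- *Type* 1 has $q=S$ and $\mu=M'$. It requires $G'\subset[0,\eta)$ and $1\le M'\le S/16$.
- *Type* 2 has $q=2$ and $\mu=1$. It requires $M'\ge1/\eta$.

For $u=1,\dots,S$ put
$$\gamma=(\mu S)^{-1/2},\qquad\Delta_u=Wq^{-u},\qquad n_u=\lceil\gamma/\Delta_u\rceil,\qquad N=\sum_un_u .$$
Divide the indices $1,\dots,N$ into consecutive groups of sizes $n_1,\dots,n_S$. For $n$ in group $u$, let $\sigma_n=\Delta_u$ in type 1 and $\sigma_n=\eta$ in type 2.

Starting with $a_1=0$, set $a_{n+1}=a_n+\eta+\Delta_u$ if a *jump* occurs after index $n$, and $a_{n+1}=a_n+\eta$ otherwise. The jump is *permitted* if the earlier jumps have total length at most $W$. A permitted jump occurs according to an independent coin with probability $\mu\Delta_u\le1/2$. With independent copies $G'_n$ of $G'$, define
$$G=\{a_{N+1}\}\cup\bigcup_{n=1}^N(a_n+\sigma_nG'_n).$$

Copy $n$ lies in $[a_n,a_n+\eta)$. From $1/S\le\gamma\le1/4$ we obtain
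$$\gamma\le n_u\Delta_u\le2\gamma,\qquad N\le q^S/W,\qquad2N^2S\eta\le W,\qquad G\subset[0,3W]. \tag{3.2}$$
The expected number of jumps in a group is at most $2\gamma\mu$. The expected total jump length is therefore at most $2\gamma\mu W/(q-1)\le2W/\sqrt S$. By Markov's inequality, any given jump is permitted with probability at least $1-2/\sqrt S$.

PROPOSITION 3.1 (online cost). *A composition of type $i$ is $\bigl(f+i,\ \sqrt{\mu S}/4,\ \varepsilon+2/\sqrt S\bigr)$-hard.*

*Proof.* For $n$ in group $u$, put $\alpha_n=\mu\Delta_u/2$. In both types, $\alpha_n\le\sigma_nM'$. Let $A_n$ be the event that fewer than $f$ checkpoints lie in $[a_n,a_n+\sigma_n)$ whenever a request of copy $n$ is served. Condition on everything before this copy and use the hardness of $G'$. As costs are nonnegative, the expected cost within the copy is at least $\alpha_n(\mathbb P(A_n)-\varepsilon)$.

If $A_n$ fails, mark the first moment at which it does. Let $E_n$ be the event that $A_n$ fails, that fewer than $f+i$ checkpoints lie in $[0,1)$ at the marked moment, and that jump $n$ is permitted. On $E_n$, at most $i-1$ checkpoints lie in $[a_n+\sigma_n,1)$ at that moment, and the working state lies to the left of this interval. The event and the configuration are independent of coin $n$.

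We claim that, given $E_n$, the expected cost from the marked moment until $a_{n+1}$ is served is at least $\alpha_n$.

*Type* 1. A jump occurs with probability $2\alpha_n$ and gives $a_{n+1}\ge a_n+\sigma_n$. This state must be computed from a position at least $1$, at cost at least $1/2$.

*Type* 2. If no checkpoint lies in $[a_n+\eta+\Delta_u,1)$, the same argument applies. Otherwise none lies in $[a_n+\eta,a_n+\eta+\Delta_u)$. With probability at least $1/2$ there is no jump, and then $a_{n+1}=a_n+\eta$ costs at least $\Delta_u=2\alpha_n$.

These periods are disjoint for different $n$, and so are the periods within the copies. Also $\mathbb P(A_n)+\mathbb P(E_n)\ge\mathbb P(F)-2/\sqrt S$. Hence
$$2\,\mathbb E[\text{cost}]\ge\Bigl(\sum_n\alpha_n\Bigr)\bigl(\mathbb P(F)-\varepsilon-2/\sqrt S\bigr).$$
Finally, $\sum_n\alpha_n\ge S\gamma\mu/2=\sqrt{\mu S}/2$. ∎

Call a pattern *$(k,W)$-divisible* if it lies in $[0,4W)$ and can be split into consecutive *fine pieces* with two properties: their expected number is at most $S$, and the expected sum of their costs $V_k$ is at most $W$.

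PROPOSITION 3.2 (offline cost). *Let $\mathbb EV_{k-1}(G')\le C$. In type* 1, *assume also that $G'$ is $(k-1,\eta/4)$-divisible. Then $\mathbb EV_k(G)\le4C+13$. Moreover, $G$ is $(k,W)$-divisible in type* 1, *and in type* 2 *with $G'=\{0\}$.*

*Proof.* We apply (3.1), with $a_{N+1}$ as a last piece of cost zero. In type 2, the other pieces are the copies. In type 1, we use whole copies in the groups that contain a jump, and fine pieces of the copies in all other groups. Recall that the $G'_n$ are independent of the jumps.

A jump is traversed once for each piece to its left. For a jump in group $u$, the expected number of these pieces is at most $n_u+S\sum_{v<u}n_v$ in type 1 and $\sum_{v\le u}n_v$ in type 2. Both numbers are at most $6\gamma/\Delta_u$. All jumps thus contribute at most $S\cdot2\gamma\mu\cdot6\gamma=12$ in expectation. The remaining length $N\eta$ contributes at most $N^2S\eta$.

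In type 2, the terms $V_{k-1}$ contribute at most $N\eta C\le C$. In type 1, the fine pieces contribute at most $N\eta$. A group contains a jump with probability at most $2\gamma\mu$, so the whole copies contribute at most $S\cdot2\gamma\mu\cdot2\gamma C=4C$. With (3.2), the first assertion follows.

For the second assertion, cut $G$ at its jumps. The expected number of parts is at most $1+2\sqrt{\mu S}\le S$. Apply (3.1) to each part, using the fine pieces of all copies. No jump is traversed, so the expected total is at most $N^2S\eta+N\eta\le W$. ∎

### 3.2. The threshold.

THEOREM 3.1 (lower bounds). *Fix $c\ge2$ and let $l\to\infty$. Then*
$$\rho(2,2,l)=\Omega\bigl(\sqrt{\log l}\bigr),\qquad\rho(c,c,l)=\Omega\bigl((\log l/\log\log l)^{1-2^{1-c}}\bigr),$$
$$\rho(c,c+e,l)=\Omega\Bigl(\sqrt{\log^{(e+1)}l}\Bigr)\qquad\text{for }1\le e\le c-2.$$
*These bounds hold for unit step costs and a known number of steps. They also hold for the expected cost of randomized algorithms on instances fixed in advance.*

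*Proof.* Let $k=c-1$ and let $S$ be a large power of two. All implied constants depend only on $c$.

Suppose that $G$ is $(c',M,1/2)$-hard, that $\mathbb EV_k(G)=O(1)$, and that all its positions are multiples of $1/l_0$. Scaling by $l_0$ gives a random instance with $l_0$ unit steps. An algorithm with $c'$ checkpoints has only $c'-1$ free ones, so $\mathbb P(F)=1$. Its expected cost is at least $Ml_0/2$, whereas $\mathbb E\,\mathrm{opt}_c=O(l_0)$. By averaging, as in Yao's principle [14], every randomized algorithm has ratio $\Omega(M)$ on some outcome.

It remains to construct such patterns. Note that each composition multiplies the required $l_0$ by $1/\eta$.

First, let $c'=c$. Start with $\{0\}$, apply one composition of type 2, and then $k-1$ compositions of type 1, all with the same $S$. The outermost composition has $W=1/S$. The composition inside one with parameter $\eta$ has $W=\eta/4$. By Propositions 3.1 and 3.2, the $j$th pattern is divisible as required, has $\mathbb EV_j=O(1)$, and is
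$$\bigl(j+1,\ (S/16)^{1-2^{-j}},\ 2j/\sqrt S\bigr)\text{-hard}. \tag{3.3}$$
We have $\log l_0=O(S\log S)$, and $\log l_0=O(S)$ if $k=1$. Taking $j=k$ and the largest $S$ with $l_0\le l$ proves the first two bounds.

Now let $c'=c+e$ with $1\le e\le k-1$. We use $e$ nested compositions of type 2. The $i$th from the outside has parameters $S_i$ and $W=1/S_i$, where
$$S_1=S,\qquad S_{i+1}=16/\eta_i^2=64S_i^8\,16^{S_i}\le2^{7S_i}.$$
As the innermost pattern we take (3.3) with $j=k-e$ and parameter $S_{e+1}$. The pattern inside the $i$th composition then has $M'\ge\sqrt{S_{i+1}}/4=1/\eta_i$, as required.

Since $(k-e+1)+2e=c+e$, the result is $(c+e,\sqrt S/4,2k/\sqrt S)$-hard. It has $\mathbb EV_k=O(1)$ by Proposition 3.2. Furthermore, $\log l_0=O(S_{e+1}\log S_{e+1})$, and hence $\log^{(e+1)}l_0=O(S)$. Again take the largest $S$ with $l_0\le l$. ∎

Theorem 2.2, Theorem 3.1 for $c'=2c-2$, and monotonicity in $c'$ give the main result.

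COROLLARY 3.1 (sharp threshold). *For $c\ge2$, the ratio $\rho(c,c',l)$ is bounded in $l$ if and only if $c'\ge2c-1$. This holds for deterministic and for randomized online algorithms.*

## 4. Conclusion and outlook.

An unknown number of forward steps costs at most one sweep. An unknown adjoint grid costs an unbounded factor unless the number of free checkpoints is doubled. For a fixed and equal number of checkpoints we determined the exact exponent of $\log l$ in this factor. For the remaining memory sizes below the threshold we determined the exact number of iterated logarithms. With $O(c\log c)$ checkpoints, the loss is at most four sweeps.

These are worst-case results. The lower bounds use very long trajectories, the constants have not been optimized, and we report no runtime measurements. The exponents for $c<c'<2c-1$ remain open. We also do not know whether the factor $c^3$ in Theorem 2.2 can be replaced by an absolute constant, or whether $O(c)$ checkpoints suffice in Theorem 2.4. Including the costs of reading and writing checkpoints is a further open problem.
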